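# How Suboptimal Is the RRT? A Square-Root Law in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The length of the best path in a Rapidly-exploring Random Tree (RRT) is known to converge to a random limit that exceeds the optimum. This paper determines the size of the loss, as the dimension $d$ tends to infinity, for two families of problems. In the first, the space is the obstacle-free flat torus, the step size is at least a fixed fraction of the diameter, and the goal is a randomly placed ball whose radius is a small fixed fraction of the diameter. It is shown that, with high probability, the first solution is $\Omega(d)$ times longer than the optimum, and the limiting solution is $\Theta(\sqrt d)$ times longer. In the second family, obstacles are arbitrary, but the step size and the clearance of the initial state are at least $8\sqrt d$ times the distance to the center of the goal. For sufficiently small ball-shaped goals, the limiting ratio is then between $0.92\sqrt d$ and $1.42\sqrt d$. For goals that constrain only $m=o(d)$ coordinates, it is asymptotic to $\sqrt{d/(2\log(d/m))}$. The analysis compares lines of descent in the tree with a branching random walk whose steps shrink over time.

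## 1 Introduction

Sampling-based motion planners are used largely because they remain practical in configuration spaces of high dimension. One of the most common is the RRT (LaValle and Kuffner, 2001). It grows a tree from the initial state by drawing a random sample and extending the nearest vertex toward it. Edges are never revised.

Karaman and Frazzoli (2011) showed that the RRT is not asymptotically optimal: the cost of its best path decreases to a random variable $Y_\infty$ that exceeds the optimal cost $c^*$. Their argument does not estimate the ratio $Y_\infty/c^*$. In a planar experiment without obstacles, they observed a ratio close to $\sqrt2$. If the ratio stayed this small in every dimension, non-optimality would be a mild defect. The question addressed here is how it grows with the dimension.

### 1.1 The Quality of RRT Solutions

Nechushtan et al. (2010) constructed obstacle layouts in which the RRT returns a very poor path with probability bounded away from zero. Ferguson and Stentz (2006) proposed improving the solution through repeated runs. Anand and Devroye (2020) proved that, in the unit square and for a fixed step size, the expected length of the path to the $n$-th vertex is bounded in $n$. They also treated the late stage of an RRT as a nearest neighbor tree growing on an initial tree, a viewpoint adopted below.

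### 1.2 Online Nearest Neighbor Graphs

Without obstacles and with a large step size, the RRT is the online nearest neighbor graph (Penrose and Wade, 2008). The closest earlier result is due to Lichev and Mitsche (2021). On a torus of fixed dimension, they showed that the path between two random vertices has bounded stretch. They also remarked that the tree should resemble a random recursive tree in high dimension. Lines of descent and the regions occupied by subtrees were studied by Aldous (2018) and Basdevant et al. (2023).

Appendix B of Karaman and Frazzoli (2011) estimates the length of one particular line of descent by the Riemann zeta function at $1+1/d$, which grows linearly in $d$. However, $Y_\infty$ is a minimum over infinitely many lines of descent. None of these works determines how that minimum depends on $d$.

Several established ideas are used in the proofs. The comparison of high-dimensional Poisson graphs with branching random walks appears in Penrose (1996). The backward exploration in Lemma 8 follows Aldous (2018). Exponential weights and moving barriers are standard for branching random walks (Biggins, 1977; Fang and Zeitouni, 2012). The weighted second moment in Lemma 12 is in the spirit of Lyons (1992).

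### 1.3 Statement of Contributions

The results are summarized in Table 1. *Long queries* cross an obstacle-free torus, with a step size comparable to its diameter. *Short queries* allow any obstacles and any step size, provided that the goal is close enough to the initial state.

**Table 1.** Summary of results. All bounds hold with probability tending to one as $d\to\infty$, under Definitions 1 and 2.

| Query | Goal | Solution | Cost divided by $c^*$ |
|---|---|---|---|
| Long | Small random ball | First | $\Omega(d)$ |
| Long | Small random ball | Limiting | $\Theta(\sqrt d)$ |
| Short | Sufficiently small ball | Limiting | Between $0.92\sqrt d$ and $1.42\sqrt d$ |
| Short | Constrains $m=\Omega(d)$ coordinates | Limiting | $\Theta(\sqrt d)$ |
| Short | Constrains $m=o(d)$ coordinates | Limiting | $(1+o(1))\sqrt{d/(2\log(d/m))}$ |

Three consequences are worth noting. First, the loss is unbounded in $d$ even without obstacles. Second, on long queries, continuing to run the RRT improves its first solution by a factor of at least order $\sqrt d$, although no edge is ever changed. Third, the lower bounds for long queries survive any subexponential number of restarts.

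### 1.4 Paper Organization

Section 2 formulates the problems and collects standard facts. Section 3 describes the algorithm and reduces it to a forest on a Poisson process. Section 4 states the main theorems and proves three basic estimates. Section 5 concludes. The lower and upper bounds are proven in Appendices A and B, respectively.

## 2 Preliminary Material

### 2.1 Problem Formulation

A problem consists of a free space $\mathcal X_{\rm free}$, an initial state $o$, and a goal region $\mathcal X_{\rm goal}$. The cost of a path is its length, and $c^*$ is the infimum of the costs of collision-free paths from $o$ to the goal. The step size of the RRT is denoted by $\eta$.

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ be the flat torus, the configuration space of an arm with $d$ revolute joints. Its volume measure is $\mu$, and its diameter is $\sqrt d/2$. Distances are written $|x-y|$, and $B(x,r)$ is an open ball.

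Asymptotic statements refer to $d\to\infty$, and $d$ is assumed large throughout. *With high probability* (w.h.p.) means with probability tending to one.

**Definition 1 (Long query).** Fix $\kappa>0$ and $\theta\in(0,1/4)$. In a long query, $\mathcal X_{\rm free}=\mathbb T$, $\eta\ge\kappa\sqrt d$, and $\mathcal X_{\rm goal}=B(g,\theta\sqrt d)$, where $g$ is uniform on $\mathbb T$ and independent of the samples.

By the law of large numbers, $c^*=(1/\sqrt{12}-\theta+o(1))\sqrt d$ w.h.p.

**Definition 2 (Short query).** Fix $\rho\in(0,1)$. Let $\mathcal X_{\rm free}\subset[0,1]^d$, let $P$ be an orthogonal projection of rank $m=m(d)\ge1$, and let $g\in\mathbb R^d$ satisfy $L:=|P(g-o)|>0$. In a short query,
$$\mathcal X_{\rm goal}=\{y\in\mathcal X_{\rm free}:|P(y-g)|<\rho L\},\qquad \eta\ge8\sqrt d\,L,\qquad B(o,8\sqrt d\,L)\subset\mathcal X_{\rm free}.$$

Here $c^*=(1-\rho)L$. The goal is a ball when $m=d$. When $m<d$, it leaves $d-m$ directions unconstrained.

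### 2.2 Balls, Spheres, and Poisson Processes

Let $\zeta$ be the volume of the unit ball in $\mathbb R^d$. The following facts are standard.

**(F1)** One has $(2/\sqrt d)^d\le\zeta\le(5/\sqrt d)^d$. On the torus, $\mu(B(x,r))\le\zeta r^d$, with equality for $r\le1/2$.

**(F2)** Let $u$ be uniform on the unit sphere of $\mathbb R^n$, $n\ge2$, and let $h$ be a unit vector. Then $\mathbb E e^{y\,u\cdot h}\le e^{y^2/(2n)}$ for real $y$, and hence $\mathbb P(u\cdot h\ge y)\le e^{-ny^2/2}$ for $y\ge0$. A ball of radius $y$ contains $u$ with probability at most $y^{n-1}$. The variable $\sqrt n\,u\cdot h$ has density proportional to $(1-x^2/n)^{(n-3)/2}$. The sphere has a $1/2$-net with at most $5^n$ points.

**(F3)** An open unit ball in $\mathbb R^d$ contains at most $(2d+1)^3$ lifts of a given point of $\mathbb T$. Indeed, such a lift differs from the nearest one in at most three coordinates, by $\pm1$ in each.

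**(F4)** (Mecke formula; Last and Penrose, 2018, Theorem 4.4.) Let $\Pi$ be a Poisson process of unit intensity and let $F\ge0$ be measurable. The expected sum of $F(x_1,\dots,x_k,\Pi)$ over ordered tuples of distinct points of $\Pi$ equals $\int\mathbb EF(x_1,\dots,x_k,\Pi\cup\{x_1,\dots,x_k\})\,dx_1\cdots dx_k$.

## 3 Algorithms

### 3.1 The RRT Algorithm

The tree initially consists of $o$. Each iteration performs the following steps.

1. Draw $x_{\rm rand}$ uniformly from $\mathcal X_{\rm free}$, and find the nearest vertex $x_{\rm nearest}$.
2. Move from $x_{\rm nearest}$ toward $x_{\rm rand}$ along a shortest segment, stopping at $x_{\rm rand}$ or after distance $\eta$. Call the endpoint $x_{\rm new}$.
3. If the segment traversed is collision-free, add $x_{\rm new}$ as a child of $x_{\rm nearest}$.

By the triangle inequality,
$$x_{\rm new}\ne x_{\rm rand}\quad\Longrightarrow\quad x_{\rm new}\text{ is at distance at least }\eta\text{ from all earlier vertices}.\tag{1}$$

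Let $Y_n$ be the least length of a tree path from $o$ to a vertex in the goal after $n$ iterations. The sequence is non-increasing. Its first finite value is $Y_{\rm first}$, and its limit is $Y_\infty$. Neither changes if iterations take place at the times of a rate-one Poisson process, as is assumed from now on.

### 3.2 Reduction to a Nearest Neighbor Forest

**Definition 3 (Online nearest neighbor forest).** Let $S\ni o$ be a finite subset of $\mathbb T$, whose points are *roots*, born at time zero. Let $\Pi$ be a unit-intensity Poisson process on $\mathbb T\times(0,\infty)$. Each $(v,t)\in\Pi$ is a vertex born at time $t$, whose parent is the nearest vertex born earlier.

A *chain* is a sequence $v_0,\dots,v_k$ in which each vertex is a child of the preceding one. Its $j$-th step has birth time $t_j$, length $\ell_j$, and unit direction $u_j$. Chains are lifted to $\mathbb R^d$, with $o$ at the origin, so that $v_j=v_{j-1}+\ell_ju_j$. The length of the chain from a root to $v$ is $\operatorname{len}(v)$. The history up to time $s$ is $\mathcal F_s$.

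**Lemma 4 (Reduction for long queries).** *There are a constant $K=K(\kappa)$ and a deterministic time $t_*$ such that the following holds with probability at least $1-e^{-d}$. The vertex set $S$ of the RRT at time $t_*$ has at most $K^d$ points, their mutual distances are at least $3$, and every point of $\mathbb T$ is within $\eta$ of $S$.*

**Proof.** Let $n_0=\lceil2/\kappa\rceil$, and divide $\mathbb T$ into cubes of side $1/n_0$. If a cube contains a vertex, any later sample in that cube or a touching cube is within $\eta$ of the tree, and is added unchanged.

Consider $n_0$ rounds of duration $(2n_0)^d$, ending at time $t_*$. Every cube receives a sample in every round, except with probability at most $n_0^{d+1}e^{-2^d}$. In that case every cube contains a vertex at time $t_*$. By a Poisson tail bound, there are at most $(3n_0)^d$ vertices, except with probability at most $e^{-t_*/3}$.

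Finally, by (1), two vertices can be closer than $3$ only if some sample falls within distance $3$ of an earlier vertex. The expected number of such samples is at most $t_*(1+t_*)\zeta3^d$, which is smaller than $e^{-2d}$ by (F1). ∎

For long queries, condition on such a set $S$ and restart the clock at $t_*$. The RRT then evolves as the forest of Definition 3. The cost of reaching $v$ is at least $\operatorname{len}(v)$, with equality when the root of $v$ is $o$.

**Lemma 5 (Reduction for short queries).** *The tree paths from $o$ of length less than $2\sqrt d\,L$ are determined by the ordered samples in $B(o,4\sqrt d\,L)$. The rule determining them does not depend on the obstacles or on $\eta$, and commutes with rotations and dilations about $o$.*

**Proof.** Put $r=8\sqrt d\,L$. A sample in $B(o,r/2)$ has its nearest vertex at distance less than $r/2$, hence inside $B(o,r)$. It is therefore added unchanged. By (1), no other new vertex lies in $B(o,r/2)$. The parent of a vertex in $B(o,r/4)$ is thus the nearest among $o$ and the earlier samples in $B(o,r/2)$. ∎

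The same argument applies on the torus. Hence, for short queries, it suffices to study chains of length less than $2\sqrt d\,L$ in the forest with
$$S=\{o\},\qquad L=1/d.\tag{2}$$
The joint law of these chains and their birth times is rotation invariant.

## 4 Analysis

### 4.1 Long Queries

**Theorem 6 (Suboptimality on long queries).** *For every $\kappa>0$ there is $\theta_0>0$ such that, for each fixed $\theta\in(0,\theta_0]$, the following hold for some $c=c(\kappa,\theta)>0$.*

1. *With probability at least $1-e^{-cd}$, both $Y_{\rm first}\ge cd^{3/2}$ and $Y_\infty\ge cd$.*
2. *W.h.p., $Y_\infty\le(1+o(1))\,d/\sqrt6$.*

Since $c^*=\Theta(\sqrt d)$, this gives the first two rows of Table 1. By the union bound, w.h.p. the lower bounds hold simultaneously for $e^{o(d)}$ independent runs on the same query.

### 4.2 Short Queries

**Theorem 7 (Suboptimality on short queries).** *For any sequence of short queries with fixed $\rho$, the following hold w.h.p.*

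1. *If $m=o(d)$, then*
$$\frac{Y_\infty}{c^*}=(1+o(1))\sqrt{\frac d{2\log(d/m)}}.$$
2. *For every $m$, $Y_\infty\le(1+o(1))\sqrt{2d}\,L$. If $m\ge\alpha d$ for a fixed $\alpha>0$, then also $Y_\infty\ge c\sqrt d\,L$, where $c=c(\alpha,\rho)>0$.*
3. *Let $\gamma$ be Euler's constant, and fix a positive $c_0<\sqrt2\,e^{\gamma-1}=0.926\ldots$. If $m=d$ and $\rho$ is sufficiently small in terms of $c_0$, then $Y_\infty\ge c_0\sqrt d\,L$.*

Whenever $o$ is an interior point of the free space, short queries exist for every $\eta>0$. Thus no choice of step size avoids the factor $\sqrt d$ on all queries.

The factor has a simple informal explanation. An edge born at time $t$ has a nearly uniform direction and length about
$$D(t):=(\zeta t)^{-1/d}.$$
A vertex acquires children at roughly unit rate in $\log t$. A line of descent therefore takes about $d$ nearly orthogonal steps at each length scale. The first solution is a typical line, and pays for $d$ long steps. Later branches of the root use steps of length about $L/\sqrt d$, and cover distance $L$ at cost about $\sqrt d\,L$. Branches born much later cannot reach the goal.

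### 4.3 Estimates for Chains

The first estimate bounds the number of vertices of small cost. Define
$$H(x)=\int_x^\infty e^{-y}\,\frac{dy}y,\qquad\text{so that}\qquad H(x)\le\frac{e^{-x}}x,\qquad H(x)\le x-\gamma-\log x.$$
Throughout, $\mathcal E$ denotes an exponential variable of mean one.

**Lemma 8 (Counting).** *For all $x,t>0$,*
$$\mathbb E\sum_{v\text{ born by }t}e^{-x\operatorname{len}(v)/D(t)}\le|S|\,e^{dH(x)+1}.$$

**Proof.** Put $\varphi(\ell)=e^{-x\ell/D(t)}$. Fix a root $v_0$, and insert points $(v_j,t_j)$ with $t_1<\dots<t_k\le t$. Let $B_j=B(v_j,\ell_j)$ and $U_j=\bigcup_{i>j}B_i$.

For these points to form a chain, each $v_{j-1}$ must avoid $U_j$, and the disjoint sets $(B_j\setminus U_j)\times(0,t_j)$ must contain no point of $\Pi$. The probability of forming a chain is therefore at most
$$\prod_{j=1}^k\mathbf 1\{v_{j-1}\notin U_j\}\,e^{-t_j\mu(B_j\setminus U_j)}.$$

Multiply by $\prod_j\varphi(\ell_j)$ and integrate over $v_1,\dots,v_k$. By translation invariance, one may instead fix $v_k$ and integrate over $v_0,v_1,\dots,v_{k-1}$, in this order. The $j$-th factor depends only on $v_{j-1},\dots,v_k$.

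The map $v_{j-1}\mapsto y=\mu(B_j\setminus U_j)$ sends volume on $\mathbb T\setminus U_j$ to Lebesgue measure on an interval starting at zero. Moreover, $y\le\zeta\ell_j^d$. Since $\varphi$ decreases, the integral of the $j$-th factor is at most
$$\int_0^\infty e^{-t_jy}\varphi\big((y/\zeta)^{1/d}\big)\,dy=\frac1{t_j}\,\mathbb E\varphi\big(D(t_j)\mathcal E^{1/d}\big).$$
By (F4), integrating over ordered times and summing over $k\ge0$ bounds the contribution of $v_0$ by
$$\exp\left(\int_0^t\mathbb E\varphi\big(D(s)\mathcal E^{1/d}\big)\frac{ds}s\right)=\exp\big(d\,\mathbb EH(x\mathcal E^{1/d})\big).$$
Finally, $H(x\mathcal E^{1/d})\le H(x)+d^{-1}(\log(1/\mathcal E))_+$, and $\mathbb E(\log(1/\mathcal E))_+\le1$. ∎

Next, exceptional chains are excluded. Put
$$M=d^2,\qquad R(t)=M^{1/d}D(t),$$
so that $t\zeta R(t)^d=M$. Define $t_a$ and $t_b$ by $R(t_a)=0.49$ and $R(t_b)=d^{-6}$. A chain is *regular* if it has at most $d^4$ steps, and every step satisfies $t_j\in(t_a,t_b]$ and $\ell_j\le R(t_j)$.

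**Lemma 9 (Regularity).** *With probability at least $1-e^{-d}$, every chain whose steps are born in $(t_a,t_b]$ is regular, and edges born after $t_b$ contribute at most $d^{-2}$ to the length of any chain.*

**Proof.** By (F1), $t_a\ge1$ and $\log t_b\le7d\log d$. The expected number of points born in $(t_a,t_b]$ whose edge is longer than $R(t)$ is at most $t_be^{-M}$. The expected number of time-ordered sequences of $k+1$ points in this interval, each within $R(t_j)$ of its predecessor, is at most $t_b(M\log t_b)^k/k!$. For $k=d^4$, both bounds are at most $e^{-d^2/2}$.

For $i\ge1$, consider the window $(e^{i-1}t_b,e^it_b]$. Put $M_i=M+2i$, and define $R_i$ by $e^{i-1}t_b\zeta R_i^d=M_i$. Then $R_i\le2d^{-6}e^{-i/(2d)}$.

The expected number of edges in this window longer than $R_i$ is at most $e^it_be^{-M_i}$. The expected number of time-ordered sequences of $20M_i+1$ points in the window, with consecutive distances at most $R_i$, is at most
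$$e^it_b\,\frac{(2M_i)^{20M_i}}{(20M_i)!}\le e^it_be^{-M_i}.$$
These bounds sum over $i$ to $O(t_be^{-M})$. Outside the corresponding events, the late edges of a chain have total length at most $\sum_i20M_iR_i=O(d^{-3})$. ∎

The last estimate shows that the steps of regular chains are almost independent.

**Lemma 10 (Approximate independence).** *Let $s\ge0$. Consider at most $2d^4$ points $(v_j,t_j)$ with $\max(s,t_a)<t_j\le t_b$. Assign to each a parent at distance $\ell_j\le R(t_j)$, chosen among the earlier of these points or the vertices born by $s$. Given $\mathcal F_s$, the probability that all points receive their assigned parents when inserted into $\Pi$ is at most*
$$(1+o(1))\prod_je^{-(t_j-s)\zeta\ell_j^d},$$
*uniformly in the configuration.*

**Proof.** Let $B_j=B(v_j,\ell_j)$. The cylinders $B_j\times(s,t_j)$ must contain no point of $\Pi$. Also, $t_i<t_j$ requires $|v_i-v_j|\ge\ell_j$. For such a pair, put $R=R(t_i)$, which bounds both radii.

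If $\ell_j\le0.9R$, then $\mu(B_i\cap B_j)\le\zeta(0.9R)^d$. Otherwise, the centers are at least $0.9R$ apart. Any lift of $B_i$ then meets any lift of $B_j$ inside a ball of radius $R\sqrt{1-0.45^2}<0.9R$. In both cases, by (F3), the two cylinders overlap in volume at most $(2d+1)^3M\,0.9^d$.

The sum of all pairwise overlaps is $o(1)$. Hence the volume of the union is at least the sum of the volumes, minus $o(1)$. ∎

By (F4), conditional expectations of sums over regular chains with steps born after $s$ are bounded, up to a factor $1+o(1)$, by integrals against products of the one-step measure
$$e^{-(t-s)\zeta\ell^d}\,\mathbf 1\{\ell\le R(t)\}\,dv\,dt.\tag{3}$$
Under (3), the direction is uniform and independent of $(\ell,t)$. The mass at time $t$ is at most $\omega(t):=\min\{M/t,\,1/(t-s)\}$. For $s>0$, splitting the integral at $s+s/M$ gives
$$\Omega(t):=\int_s^t\omega\le1+\log(Mt/s).\tag{4}$$

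## 5 Conclusion

On the two families considered, the limiting RRT solution is longer than the optimum by a factor of order $\sqrt d$ when the goal is a small ball. On short queries, a goal that constrains only a few coordinates saves no more than a factor of order $\sqrt{\log d}$. The loss comes from the nearly orthogonal directions of successive edges, and requires no obstacles.

Several questions remain open. For ball-shaped goals, the bounds do not identify a limiting constant. Long queries are not treated in the cube, where boundary effects bias edge directions, or for step sizes $o(\sqrt d)$. Finally, the results are asymptotic in $d$, and do not explain the value observed in the plane.

## References

Aldous, D. (2018). Random partitions of the plane via Poissonian coloring and a self-similar process of coalescing planar partitions. *Annals of Probability* 46.

Anand, K. and Devroye, L. (2020). Probabilistic analysis of RRT trees. arXiv:2005.01242.

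Basdevant, A.-L., Blanc, G., Curien, N. and Singh, A. (2023). Fractal properties of the frontier in Poissonian coloring. arXiv:2302.07254.

Biggins, J. D. (1977). Chernoff's theorem in the branching random walk. *Journal of Applied Probability* 14.

Fang, M. and Zeitouni, O. (2012). Branching random walks in time inhomogeneous environments. *Electronic Journal of Probability* 17.

Ferguson, D. and Stentz, A. (2006). Anytime RRTs. *IEEE/RSJ International Conference on Intelligent Robots and Systems*.

Karaman, S. and Frazzoli, E. (2011). Sampling-based algorithms for optimal motion planning. *International Journal of Robotics Research* 30. arXiv:1105.1186.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

LaValle, S. M. and Kuffner, J. J. (2001). Randomized kinodynamic planning. *International Journal of Robotics Research* 20.

Lichev, L. and Mitsche, D. (2021). New results for the random nearest neighbor tree. arXiv:2108.13014.

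Lyons, R. (1992). Random walks, capacity and percolation on trees. *Annals of Probability* 20.

Nechushtan, O., Raveh, B. and Halperin, D. (2010). Sampling-diagram automata: a tool for analyzing path quality in tree planners. *Workshop on the Algorithmic Foundations of Robotics*.

Penrose, M. D. (1996). Continuum percolation and Euclidean minimal spanning trees in high dimensions. *Annals of Applied Probability* 6.

Penrose, M. D. and Wade, A. R. (2008). Limit theory for the random on-line nearest-neighbor graph. *Random Structures & Algorithms* 32.

# Appendix

## A Proof of the Lower Bounds in Theorems 6 and 7

### A.1 Outline of the proof

A path is split at a deterministic time $s$. By Lemma 8, few vertices born by $s$ have small cost, and symmetry shows that none of them is close to the goal. The next lemma shows that their descendants cannot cover the remaining distance within the available budget. The exceptional event of Lemma 9 is discarded throughout.

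### A.2 Progress of late chains

**Lemma 11 (Progress).** *Let $s\in[t_a,t_b]$. Let a vertex $v$ born by $s$, a unit vector $h$, and a number $\Delta>0$ be determined by $\mathcal F_s$. Consider the regular chains from $v$ whose steps are born after $s$. Given $\mathcal F_s$,*
$$\mathbb P\Big(\text{some chain has }\Big|\sum_j\ell_ju_j\Big|>\Delta\Big)\le\exp\Big(14d-\frac{\sqrt d\,\Delta}{2R(s)}\Big).\tag{5}$$
*Moreover, for $1\le\beta\le\log d$,*
$$\mathbb P\Big(\text{some chain has }\sum_j\ell_j\Big(u_j\cdot h-\frac\beta{\sqrt d}\Big)>\Delta\Big)\le2\exp\Big(12de^{-\beta^2/2}-\frac{\beta\sqrt d\,\Delta}{R(s)}\Big).\tag{6}$$

**Proof.** First consider (6). Put $\psi(t)=\beta\sqrt d/R(t)$ and $\xi_j=\ell_j(u_j\cdot h-\beta/\sqrt d)$. For a step with $y=\ell_j/R(t_j)\in[0,1]$, averaging over the direction by (F2) gives
$$\mathbb Ee^{\psi(t_j)\xi_j}\le e^{\beta^2(y^2/2-y)}=e^{-\beta^2/2}e^{\beta^2(1-y)^2/2}\le1.$$
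If $y\ge1-1/\beta$, this is at most $e^{1/2}e^{-\beta^2/2}$. Shorter steps have mass at most $(M/t)e^{-d/\beta}=o(e^{-\beta^2/2}\omega(t))$ under (3). Thus the weighted mass of a step at time $t$ is at most $b\,\omega(t)$, where $b=2e^{-\beta^2/2}$.

Use (4) on $[s,2s]$, and $\omega(t)\le2/t$ afterward, to obtain $\int_s^\infty\omega/\psi\le3d/\psi(s)$. Define the increasing barrier
$$F(t)=\Delta-\frac{6bd}{\psi(s)}+2b\int_s^t\frac\omega\psi\le\Delta.$$
One may assume $F(s)>0$, since otherwise (6) is trivial.

Let $X_j=\xi_1+\dots+\xi_j$. A chain whose sum exceeds $\Delta$ has a first index $k$ with $X_k>F(t_k)$. Summation by parts gives
$$\begin{aligned}\sum_{j\le k}\psi(t_j)\xi_j&=\psi(t_k)X_k-\sum_{j<k}\big(\psi(t_{j+1})-\psi(t_j)\big)X_j\\&\ge\psi(t_k)F(t_k)-\int_s^{t_k}F\,d\psi=\psi(s)F(s)+2b\,\Omega(t_k).\end{aligned}$$
Apply Markov's inequality and (3), and sum over $k$. The expected number of chains stopped at such a first crossing is at most
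$$2e^{-\psi(s)F(s)}\int_s^\infty b\,\omega(t)\,e^{b\Omega(t)}e^{-2b\Omega(t)}\,dt\le2e^{6bd-\psi(s)\Delta}.$$
This proves (6).

For (5), repeat the argument with $\beta=1$, $\xi_j=\ell_ju_j\cdot h$, and $b=2$, using $\mathbb Ee^{\psi(t_j)\xi_j}\le e^{1/2}$. A displacement larger than $\Delta$ has projection larger than $\Delta/2$ on some vector of a $1/2$-net. The union bound gives $2\cdot5^d\exp(12d-\sqrt d\,\Delta/(2R(s)))$, which implies (5). ∎

### A.3 Proof of Theorem 6(1)

Call a vertex *cheap at time $t$* if it is born by $t$ and $\operatorname{len}(v)\le dD(t)$. Lemma 8 with $x=1$ bounds the expected number of these vertices by
$$K^de^{d+dH(1)+1}\le(4K)^d.$$
Set $\theta_0=1/(80K)$. Since $g$ is uniform and independent of the forest, for each deterministic $t$,
$$\mathbb P\big(\text{a vertex cheap at time }t\text{ lies in }B(g,2\theta\sqrt d)\big)\le(4K)^d(10\theta)^d\le2^{-d}.\tag{7}$$

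First take $t=d(2\theta)^{-d}$. The goal contains a cube of side $2\theta$, so it receives a sample by time $t$ with probability at least $1-e^{-d}$. By (7), the best cost at that time exceeds $dD(t)$, except with probability $2^{-d}$. Therefore $Y_{\rm first}\ge dD(t)\ge\theta d^{3/2}/3$ outside these events.

Next choose $s$ with $R(s)=c_1$, where $c_1<0.49$ is a small constant. Suppose a goal vertex has cost less than $dD(s)$. Its last ancestor born by $s$ is cheap at time $s$. Outside the event in (7), that ancestor is at distance at least $\theta\sqrt d$ from the goal. By Lemma 9, a regular chain from it has displacement larger than $\theta\sqrt d/2$.

By (5), the probability of this is at most $(4K)^d\exp(14d-\theta d/(4c_1))$, which is at most $e^{-d}$ for small $c_1$. Hence $Y_\infty\ge dD(s)\ge c_1d/2$, except with exponentially small probability. ∎

### A.4 Proof of the lower bounds in Theorem 7(1) and 7(2)

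Use the normalization (2), and fix $0<\delta<(1-\rho)/3$. It is shown that, w.h.p.,
$$Y_\infty\ge J:=\frac{(c^*-3\delta L)\sqrt d}\beta,\qquad\beta^2=\begin{cases}2\log\big(100d/(\delta^2m)\big),&m\ge\log d,\\2\log d,&m<\log d.\end{cases}\tag{8}$$
If $m=o(d)$, then $\beta^2\sim2\log(d/m)$, and $\delta$ is arbitrary. If $m\ge\alpha d$, then $\beta$ is bounded. Thus (8) gives both lower bounds.

**The case $m\ge\log d$.** Choose $s$ so that
$$\psi:=\frac{\beta\sqrt d}{R(s)}=\frac{\delta m}{4L},\qquad\text{and put}\qquad\chi=\frac{\psi\beta}{\sqrt d}.$$
Then $s\in[t_a,t_b]$ and $\chi D(s)=\beta^2M^{-1/d}\ge\beta^2/2\ge1$. Lemma 8 gives
$$\mathbb E\sum_{v\text{ born by }s}e^{-\chi\operatorname{len}(v)}\le e^{de^{-\beta^2/2}+1}=e^{\delta^2m/100+1}.\tag{9}$$
Since $\chi J\le\delta m/4$, the expected number of vertices born by $s$ with $\operatorname{len}(v)\le J$ is at most $\exp(\delta m/4+\delta^2m/100+1)$.

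By rotation invariance, $Pg$ may be replaced by an independent uniform point on the sphere of radius $L$ in the range of $P$. By (F2), each of these vertices then satisfies $|P(v-g)|\le(1-\delta)L$ with probability at most $(1-\delta)^{m-1}\le e^{-\delta m/2}$. Hence, w.h.p., none does.

Consider such a vertex $v$ with $|P(v-g)|>(1-\delta)L$, and let $h$ be the direction of $P(g-v)$. Suppose it is the last ancestor born by $s$ of a goal vertex of cost at most $J$. The regular part of the remaining chain advances more than $c^*-2\delta L$ along $h$, and has length at most $J-\operatorname{len}(v)$. Consequently,
$$\sum_j\ell_j\Big(u_j\cdot h-\frac\beta{\sqrt d}\Big)>\delta L+\frac{\beta\operatorname{len}(v)}{\sqrt d}.$$
By (6), this has conditional probability at most
$$2\exp\big(12\delta^2m/100-\delta^2m/4-\chi\operatorname{len}(v)\big).$$
Summing over $v$ and using (9) gives $2\exp(1-0.12\,\delta^2m)\to0$.

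**The case $m<\log d$.** Choose $s$ with $R(s)=2J$. The expected number of samples in $B(o,J)$ by time $s$ is $M2^{-d}$. Thus, w.h.p., a path of cost at most $J$ consists entirely of steps born after $s$. Apply (6) with $v=o$, $\Delta=\delta L$, and $h$ the direction of $Pg$. The probability that such a path reaches the goal is at most $o(1)+2\exp(12-\delta\beta^2/2)\to0$. ∎

### A.5 Proof of Theorem 7(3)

Again use (2). Call $v$ *cheap* if $\operatorname{len}(v)\le c_0\sqrt d\,L$, and put
$$a(t)=\sqrt d\,R(t)/L,\qquad r(v)=|v-g|/L.$$
Choose $z',z$ with $c_0e^{1-\gamma}<z'<z<\sqrt2$. Choose $a_1\in(0,z')$ so small that $z'':=c_0e^{1-\gamma+a_1/c_0}<z'$. For $\rho<a_1$, define $s_1<s_2$ by $a(s_1)=a_1$ and $a(s_2)=\rho$.

**Step 1: cheap vertices stay away from $g$.** Fix $a\le a_1$, and let $a(t)=a$. Lemma 8 with $x=a/c_0$ bounds the expected number of cheap vertices born by $t$ by
$$e^{d(1+H(a/c_0))+o(d)}\le(z''/a)^de^{o(d)}\le(2/a)^d.\tag{10}$$
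By rotation invariance and (F2), the expected number among them with $r(v)\le a/z'$ is at most $(z''/z')^de^{o(d)}\to0$. Apply this on a finite geometric grid of values of $a$, starting at $\rho$ and with ratio $z/z'$. It follows that, w.h.p.,
$$r(v)\ge a(t)/z\quad\text{for all }t\in[s_1,s_2]\text{ and all cheap }v\text{ born by }t.\tag{11}$$

**Step 2: the distance decreases more slowly than the step length.** Since $z^2/2<1$, there is $p>1$ with
$$q:=e^{z^2(p^2-p)/2}<p.$$
Fix $\varepsilon\in(0,1)$ with $p(1-\varepsilon)>q$.

On (11), each step of a chain of cheap vertices born in $(s_1,s_2]$ satisfies $z_j:=\sqrt d\,\ell_j/|v_{j-1}-g|\le z$. Let $N_j$ be $\sqrt d$ times the component of $u_j$ toward $g$. Then
$$\frac{r(v_j)^2}{r(v_{j-1})^2}=1-\frac{2z_jN_j-z_j^2}d.$$
Use $|N_j|\le\sqrt d$ and $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. This gives
$$\Big(\frac{r(v_{j-1})}{r(v_j)}\Big)^{pd}\le\exp\Big(pz_jN_j-\frac{pz_j^2}2+O\Big(\frac{|N_j|+1}{\sqrt d}\Big)\Big).$$
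By (F2) and Hölder's inequality, the average over the direction is at most $q+o(1)$.

Fix $v$ born by $s_1$. Sum $(r(v)/r(v_k))^{pd}$ over regular chains from $v$ with steps in $(s_1,s_2]$ and all $z_j\le z$. By (3) and (4), the conditional mean of this sum is at most $(a_1/\rho)^{qd}e^{o(d)}$.

Now use (10) and (11) at time $s_1$, together with Markov's inequality. The probability that a cheap vertex born by $s_2$ has $r\le\rho^{1-\varepsilon}$ is at most
$$o(1)+\left[\frac2{a_1}\Big(\frac{a_1}\rho\Big)^q\Big(\frac{z\rho^{1-\varepsilon}}{a_1}\Big)^p\right]^de^{o(d)}.$$
This tends to zero for sufficiently small $\rho$.

**Step 3: the remaining steps are too short.** Suppose the event in Step 2 does not occur, and $\rho$ is small. A cheap goal vertex then requires a regular chain, from a cheap vertex born by $s_2$, with displacement larger than $\rho^{1-\varepsilon}L/2$. By (5) and (10), this has probability at most
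$$(2/\rho)^d\exp\big(14d-d\rho^{-\varepsilon}/4\big),$$
which tends to zero for sufficiently small $\rho$. ∎

## B Proof of the Upper Bounds in Theorems 6 and 7

### B.1 Outline of the proof

First, a criterion is given under which the forest contains a typical trajectory of a random walk biased toward the goal. Second, two walks satisfying the criterion are constructed. Throughout, the roots have mutual distances at least $3$, as they do in both reductions.

### B.2 Guided walks

Let $\sigma$ be the uniform law on the unit sphere. A *guided walk* is specified by a deterministic time $t_0$, a number of steps $k\le d^2$, rates $\lambda_j>0$, a function $f\ge0$, and unit vectors $h_j$ determined by $v_{j-1}$. Starting at $v_0=o$, its $j$-th step is generated by three independent choices.

- The increment $\log(t_j/t_{j-1})$ is exponential with rate $\lambda_j$.
- The length is $\ell_j=D(t_j)\mathcal E_j^{1/d}$, with $\mathcal E_j$ exponential of mean one.
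- The direction $u_j$ has density $f(N_j)$ with respect to $\sigma$, where $N_j=\sqrt d\,u_j\cdot h_j$.

Denote the law of the walk by $Q$. Let $\nu$ be the product, over steps with increasing times, of the measures
$$e^{-t\zeta\ell^d}\,dv\,dt=\frac{dt}t\;e^{-\mathcal E}d\mathcal E\;\sigma(du),\qquad\mathcal E=t\zeta\ell^d.$$
The first $j$ steps of the walk have density
$$w_j=\prod_{i\le j}\lambda_i\,(t_{i-1}/t_i)^{\lambda_i}f(N_i)$$
with respect to $\nu$. Put $w_0=1$.

**Lemma 12 (Realization of guided walks).** *Suppose that $d^{-2}\le R(t_0)\le0.49$ and $\int f^2\,d\sigma\le d$. Suppose that, for a constant $A$, $D(t_k)\ge D(t_0)/A$ with $Q$-probability tending to one. Suppose also that $\sum_{j=1}^kw_j\to0$ in $Q$-probability. If $Q(\mathcal A)\to1$, then w.h.p. the forest contains a chain from $o$ that belongs to $\mathcal A$.*

**Proof.** With $Q$-probability tending to one, all $\mathcal E_j$ lie in $[d^{-3},d^2]$. The walk is then regular, with
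$$\ell_j=(1+o(1))D(t_j)\quad\text{uniformly in }j,\tag{12}$$
and any two step lengths differ by a factor of at most $2A$.

Call the walk *clear* if, for every $j$, the ball $B(v_j,\ell_j)$ contains no root and no earlier point of the walk. The first step is clear because the roots are separated.

Suppose the walk is clear through step $j-1$. All roots and all of $v_0,\dots,v_{j-2}$ are then at distance at least $\ell_{j-1}$ from $v_{j-1}$. If a lift of one of them lies in $B(v_j,\ell_j)$, the component of $u_j$ toward it exceeds $\ell_{j-1}/(2\ell_j)\ge1/(4A)$. By (F2) and Cauchy–Schwarz, this has probability at most $\sqrt d\,e^{-d/(64A^2)}$. Only lifts within distance $1$ of $v_{j-1}$ matter, and by (F3) there are at most $(k+1)(2d+1)^3$ of them. Hence the walk is clear with probability tending to one.

One can therefore choose $\mathcal A'\subset\mathcal A$, with $Q(\mathcal A')\to1$, on which the walk is regular and clear and $\sum_{j\ge1}w_j=o(1)$ uniformly. Let $Z$ be the sum of $w_k$ over the chains from $o$ that belong to $\mathcal A'$.

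A clear walk becomes a chain upon insertion into $\Pi$ whenever its cylinders are empty. This has probability at least $\prod_je^{-t_j\zeta\ell_j^d}$. Thus, by (F4),
$$\mathbb EZ\ge Q(\mathcal A')=1-o(1).$$

Two chains from $o$ share exactly $j$ initial steps, for some $0\le j\le k$, and have distinct vertices afterward. Apply Lemma 10, with $s=0$, to their union. Integrating the weight of the second chain over its remaining steps, against $\nu$, gives at most $w_j$. Therefore
$$\mathbb EZ^2\le(1+o(1))\int_{\mathcal A'}\sum_{j=0}^kw_j\,dQ\le1+o(1).$$
The result follows from $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

### B.3 Proof of Theorem 6(2) and of the upper bound in Theorem 7(2)

**Lemma 13 (Reaching a ball).** *Fix $\rho\in(0,1)$, and let $g\in\mathbb R^d$ satisfy $1/d\le L:=|g|\le\sqrt d/3$. W.h.p., some chain from $o$ of length at most $(1+o(1))\sqrt{2d}\,L$ ends in $B(g,\rho L)$.*

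**Proof.** Let $h_j$ point from $v_{j-1}$ to $g$. Choose
$$D(t_0)=\sqrt{2/d}\,L,\qquad k=\lceil d\log(4/\rho)\rceil,\qquad\lambda_1=d^{-1/2},\qquad\lambda_j=1\quad(j\ge2).$$
Put $\beta=(2-\rho/2)/\sqrt2<\sqrt2$ and $f(N)=e^{\beta N}/\Phi(\beta)$, where $\Phi(b)=\int e^{b\sqrt d\,u\cdot h}\,d\sigma$. By (F2), $\Phi(b)\to e^{b^2/2}$ for fixed $b$. The $N_j$ are i.i.d., with mean $\beta+o(1)$ and bounded variance.

The hypotheses of Lemma 12 are checked first. The bounds on $R(t_0)$ and $\int f^2\,d\sigma$ hold, since $\sqrt2/3<0.49$ and $\Phi(2\beta)/\Phi(\beta)^2$ is bounded. By the law of large numbers, $\log(t_j/t_0)=j+o(d)$ uniformly in $j\le k$, w.h.p. Finally, for $0<\alpha<1$, the $i$-th factor of $w_j$ has $\alpha$-th moment
$$\frac{\lambda_i^\alpha}{1+\alpha}\cdot\frac{\Phi((1+\alpha)\beta)}{\Phi(\beta)^{1+\alpha}}=(1+o(1))\,\lambda_i^\alpha\,\frac{e^{\alpha(1+\alpha)\beta^2/2}}{1+\alpha}.$$
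The last fraction is less than one for a small fixed $\alpha$, because $\beta^2/2<1$. Hence $\mathbb E_Q(\sum_{j\ge1}w_j)^\alpha=O(d^{-\alpha/2})$.

It remains to follow the walk. Put $\phi_j=Le^{-j/d}$. By (12), w.h.p. $\ell_j=(1+o(1))\sqrt{2/d}\,\phi_j$ uniformly in $j$. The total length is therefore at most $(1+o(1))\sqrt{2d}\,L$.

Let $r_j=|v_j-g|$. Then $r_j^2=r_{j-1}^2-2r_{j-1}\ell_jN_j/\sqrt d+\ell_j^2$. Whenever $r_{j-1}\ge\phi_{j-1}$, concavity of the square root gives
$$r_j-r_{j-1}\le\xi_j:=-\frac{\ell_jN_j}{\sqrt d}+\frac{\ell_j^2}{2\phi_{j-1}}.$$
By Kolmogorov's maximal inequality, w.h.p. and uniformly in $j\le k$,
$$\sum_{i\le j}\xi_i=-(\sqrt2\beta-1)(L-\phi_j)+o(L)=-(1-\rho/2)(L-\phi_j)+o(L).$$

If $r_k<\phi_k$, the walk ends in the required ball. Otherwise, let $i$ be the least index such that $r_j\ge\phi_j$ for all $i\le j\le k$. Since $r_0=\phi_0$ and each step has length $o(L)$, one has $r_i\le\phi_i+o(L)$. Thus
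$$r_k\le\phi_i-(1-\rho/2)(\phi_i-\phi_k)+o(L)\le\phi_k+\rho L/2+o(L)<\rho L.$$
Lemma 12 completes the proof. ∎

For a long query, the nearest lift of $g$ has norm $(1+o(1))\sqrt{d/12}<\sqrt d/3$ w.h.p. Lemma 13 with $\rho=\theta$ gives Theorem 6(2).

For a short query, the goal contains $B(Pg,\rho L)$, and $|Pg|=L$. Lemma 13 and the normalization (2) give the upper bound in Theorem 7(2). ∎

### B.4 Proof of the upper bound in Theorem 7(1)

Use (2), put $\Lambda=d/m\to\infty$, and fix $\varepsilon\in(0,1)$. Let $h_j$ be the direction of $P(g-v_{j-1})$, and set
$$\beta=\sqrt{2(1-\varepsilon)\log\Lambda},\qquad\lambda_j=\lambda:=\Lambda^{-1+\varepsilon/2},$$
$$k=\lceil m\Lambda^{\varepsilon/4}\rceil,\qquad D(t_0)=\frac{(1+\varepsilon)c^*\sqrt d}{\beta k}.$$
Let $f=\mathbf 1_{[\beta,2\beta]}/p_0$, where $p_0$ is the probability that $\sqrt d\,u\cdot h\in[\beta,2\beta]$ for uniform $u$. Since $\beta\to\infty$ and $\beta^2=O(\log d)$, the density in (F2) gives $p_0=\Lambda^{-1+\varepsilon+o(1)}$.

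Then $\int f^2\,d\sigma=1/p_0\le d$ and $d^{-2}\le R(t_0)\le0.49$. Moreover, $w_j\le(\lambda/p_0)^j$ with $\lambda/p_0\to0$, and $\mathbb E_Q\log(t_k/t_0)=k/\lambda=o(d)$. Hence Lemma 12 applies, and w.h.p. all step lengths are $(1+o(1))D(t_0)$.

Put $r_j=|P(v_j-g)|$. As long as $r_{j-1}\ge\rho L$,
$$r_j\le r_{j-1}-\frac{\beta\ell_j}{\sqrt d}+\frac{\ell_j^2|Pu_j|^2}{2\rho L}.$$
Given $N_j$, the component of $u_j$ orthogonal to $h_j$ has a uniform direction. Thus $\mathbb E_Q|Pu_j|^2\le(4\beta^2+m)/d$. By Markov's inequality, the sum of the last terms over $j\le k$ is, in probability, of order at most
$$\frac{kD(t_0)^2(4\beta^2+m)}{dL}=O\Big(L\,\frac{4\beta^2+m}{\beta^2k}\Big)=o(L).$$

If the walk did not enter the goal, it would follow that $r_k\le L-(1+\varepsilon)c^*+o(L)<\rho L$, a contradiction. By Lemma 12, w.h.p.,
$$Y_\infty\le(1+o(1))\,kD(t_0)=(1+o(1))\,\frac{1+\varepsilon}{\sqrt{1-\varepsilon}}\;c^*\sqrt{\frac d{2\log(d/m)}}.$$
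Since $\varepsilon$ is arbitrary, the proof is complete. ∎
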